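\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Bell}{Bell}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{A Sharp Bound on Overshoot in Nonlinear Opinion Dynamics with Increasing Agreement Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus result in [C. Griffin, arXiv:2012.05985] rests on the claim that compositions of contractions converge to the limit of their fixed points whenever the product of the contraction constants is zero. We determine how much of this claim survives when equally stubborn agents replace their linear average by any monotone, translation-equivariant average. Assume that the pressure $\rho_k$ is non-decreasing and unbounded, that $\sum_k 1/\rho_k=\infty$, and that the fixed points converge. If $m$ agents prefer a state above that limit, by at most $B$, then the opinions asymptotically overshoot the limit by at most $(1-1/C_m)B$, in a population of any size. Here $C_m$ is an extremal length of self-contracted sequences in $\R^m$. For every such schedule with $\rho_k/k\to\infty$, some system of $2m$ agents attains the bound. We prove that $C_1=1$, $C_2=2$ and $\log C_m\sim m\log m$. Under these assumptions, with opinions in $[0,1]$, the worst-case error is $0$ for three agents, exactly $1/2$ for four, and $1-N^{-\Theta(N)}$ for $N$ agents.
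\end{abstract}

\section{Introduction}
In this note we measure how far the convergence result of Griffin \cite{G20} extends beyond linear averaging. That result concerns the model of Semonsen et al.\ \cite{SGSR18}, in which $N$ agents with preferred states $x^+\in\R^N$ update their opinions by
\[
x_k=(S+\rho_kD)^{-1}(Sx^++\rho_kAx_{k-1}),\qquad x_0=x^+.
\]
Here $A$ is a weighted adjacency matrix, the diagonal matrices $D$ and $S$ hold the degrees and the stubbornness coefficients, and $\rho_k>0$ is the peer pressure. When $S=D$, as in the example of \cite{G20}, every agent gives the same weight to its own preference. The update is then
\begin{equation}\label{eqn:Update}
x_k=f_k(x_{k-1}),\qquad f_k(x)=\eps_kx^++(1-\eps_k)T(x),\qquad \eps_k=\frac1{1+\rho_k},
\end{equation}
with $T(x)=D^{-1}Ax$.

We study \eqref{eqn:Update} for an arbitrary \emph{averaging rule}. This is a map $T:\R^N\to\R^N$ such that
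\[
x\le y\ \Longrightarrow\ T(x)\le T(y),\qquad T(x+c)=T(x)+c\quad(c\in\R),\qquad T(0)=0.
\]
Throughout, a scalar added to a vector is added to each coordinate $x^{(i)}$. Inequalities, infima, minima ($\wedge$) and maxima ($\vee$) of vectors are coordinatewise. Averaging rules include weighted means, medians and trimmed means, and are the robust opinion aggregators of \cite{CCL24}. We use the maximum norm and write
\[
d(x,y)=\max_i\bigl(x^{(i)}-y^{(i)}\bigr),\qquad \osc x=\max x-\min x,\qquad [t]_+=\max(t,0).
\]
Since $d(x,y)$ is the least $c$ with $x\le y+c$, we have $d(Tx,Ty)\le d(x,y)$. Hence $f_k$ is a contraction with constant $\alpha_k=1-\eps_k$. Its fixed point $x_k^*$ and the opinions $x_k$ have coordinates in $[\min x^+,\max x^+]$. The following is asserted in \cite{G20} for contractions of any Banach space.

\begin{claim}[from Theorem 3.1 of \cite{G20}]\label{clm:Griffin}
If $x_k^*\to x^*$ and $\prod_k\alpha_k=0$, then $x_k\to x^*$.
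\end{claim}

Call a schedule \emph{admissible} if $\rho_k$ is non-decreasing, $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$. The last condition is equivalent to $\prod_k\alpha_k=0$. When $x_k^*\to x^*$, call agent $i$ a \emph{dissenter} if $x^{+(i)}>x^{*(i)}$. We prove that under an admissible schedule, with at most $m$ dissenters,
\begin{equation}\label{eqn:Main}
\limsup_{k\to\infty}d(x_k,x^*)\le\Bigl(1-\frac1{C_m}\Bigr)d(x^+,x^*).
\end{equation}
Equality can occur under every admissible schedule with $\rho_k/k\to\infty$. The constants satisfy
\[
C_1=1,\qquad C_2=2,\qquad C_m=m^{(1+o(1))m}.
\]
Thus one dissenter cannot pull the opinions above the predicted limit. Two can pull them halfway to their own preference. A larger group can pull them almost all the way, but no finite group can close the gap.

Several earlier results are related. Linear rules with vanishing stubbornness are analyzed in \cite{BVGY24}, and limits of the fixed points of nonlinear rules in \cite{CCL}. Equation \eqref{eqn:Update} is Halpern's iteration \cite{H67}. For admissible schedules, convergence of the whole path of fixed points implies convergence of this iteration in Hilbert space \cite{W92} and under a uniformly G\^ateaux differentiable norm \cite{ST97}. The maximum norm is not of this kind. The closest work is that of Ziliotto \cite{Z16,Z18} on the operators of stochastic games. He shows that convergence of the fixed points carries over to certain families of compositions, and that it need not do so for general decreasing weights without a further hypothesis such as bounded variation. The possibility of failure in a nonsmooth norm is therefore known in that setting. Our contribution is the size of the failure in a finite population. To our knowledge, \eqref{eqn:Main}, its sharpness and the growth of $C_m$ are new.

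In the next section we give an explicit counter-example to Claim~\ref{clm:Griffin}. We then define and estimate $C_m$, prove \eqref{eqn:Main}, and construct rules that attain it.

\section{Counter-Example with Four Agents}\label{sec:Example}
We will use the following elementary fact several times.

\begin{lemma}\label{lem:Recursion}
Let $\sum_k\eps_k=\infty$ and $r_k\le(1-\eps_k)r_{k-1}+\eps_ka+\beta_k$ for $k>k_0$. If $\sum_{j<i\le k}\beta_i\le\sigma$ whenever $k_0\le j\le k$, then $\limsup_kr_k\le a+\sigma$.
\end{lemma}
\begin{proof}
Put $\sigma_k=\max_{k_0\le j\le k}\sum_{j<i\le k}\beta_i\in[0,\sigma]$. Then $\sigma_k\ge\sigma_{k-1}+\beta_k$, so
$r_k-a-\sigma_k\le(1-\eps_k)(r_{k-1}-a-\sigma_{k-1})$. Now iterate.
\end{proof}

Let $x^+=(1,1,0,0)$, and take the admissible schedule $\rho_k=(k+2)\log(k+2)-1$. Define
\[
W_1(t)=\tfrac12+\tfrac13[\sin t]_+,\qquad W_2(t)=\tfrac12+\tfrac13[-\sin t]_+.
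\]
For $h>0$ let $\theta_i(h)=hW_i(\log h)$ and $\phi(h)=e^{-1/h^2}$. For $h\le0$ let $\theta_i(h)=h/2$ and $\phi(h)=0$. The functions $\theta_i$ and $\phi$ are non-decreasing and $1$-Lipschitz. For $i=1,2$, agents $i$ and $i+2$ form a compromise $c^{(i)}$, and the higher compromise is drawn weakly toward the lower one:
\[
c^{(i)}=x^{(i+2)}+\theta_i\bigl(x^{(i)}-x^{(i+2)}\bigr),\qquad
T^{(i)}(x)=T^{(i+2)}(x)=U^{(i)}(c):=c^{(i)}-\phi\bigl(c^{(i)}-c^{(3-i)}\bigr).
\]
Both $U$ and $T$ are averaging rules. After step $k$ the two members of a pair differ by exactly $\eps_k$. Therefore, with $W=(W_1,W_2)$,
\[
c_k=(1-\eps_k)U(c_{k-1})+\eps_kW(\log\eps_k).
\]
At the fixed point of $f_k$ this reads
\[
c^{(i)}+\rho_k\,\phi\bigl(c^{(i)}-c^{(3-i)}\bigr)=W_i(\log\eps_k).
\]
So $c\le W(\log\eps_k)$, with equality in the smaller coordinate of $c$. Hence $\min c=\min W(\log\eps_k)=\frac12$ and $\phi(\osc c)\le1/\rho_k$. We conclude that
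\[
x_k^*\to\tfrac12\one,
\]
the mean of the preferences.

The opinions have a different limit. Let $z_0=0$ and $z_k=(1-\eps_k)z_{k-1}+\eps_kW(\log\eps_k)$. Each $W_i$ has mean $\bar w=\frac12+\frac1{3\pi}$, and we compute in Appendix~\ref{sec:Averages} that
\begin{equation}\label{eqn:Average}
\norm{z_k-\bar w\one}=O(\log\log k/\log k).
\end{equation}
Consequently $\sum_k\phi(\osc z_k)<\infty$. Since $U$ is nonexpansive,
\[
\norm{c_k-z_k}\le(1-\eps_k)\norm{c_{k-1}-z_{k-1}}+\phi(\osc z_{k-1}).
\]
Lemma~\ref{lem:Recursion}, with $k_0$ arbitrarily large, gives $c_k-z_k\to0$. Thus
\[
x_k\to\Bigl(\frac12+\frac1{3\pi}\Bigr)\one\approx0.606\,\one,
\]
contrary to Claim~\ref{clm:Griffin}. The fixed points see the minimum of two oscillations, while the opinions see their averages. Oscillation on a logarithmic scale appears in Vigeral's stochastic game \cite{V13}, and a minimum of two oscillations in opposite phase appears in \cite[Section 4]{Z16}.

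The step that fails in the proof in \cite{G20} is its item 2, which needs each term of a sum of $n$ terms to be $o(1/n)$. The estimate preceding it does prove the claim when $\sum_k\norm{x_{k+1}^*-x_k^*}<\infty$. This covers the linear model with non-decreasing pressure, where the fixed point is a bounded rational function of $\rho$. For nonlinear rules the path of fixed points can be infinitely long. In the next section we introduce a different kind of path, whose length can always be controlled.

\section{A Length Theorem}\label{sec:Length}
Call $y_0,\dots,y_n\in\R^m$ a \emph{descent} if
\[
d(y_i,y_l)\ge d(y_j,y_l)\qquad\text{whenever } i\le j\le l.
\]
In particular $d(y_j,y_l)\ge0$ for $j\le l$. Its \emph{length} is $\sum_jd(y_{j-1},y_j)$ and its \emph{width} is $\max_j\osc y_j$. Let $C_m(\omega)$ be the supremum of the lengths of descents from $y_0=\one$ to $y_n=0$ of width at most $\omega$, and define
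\[
C_m=\lim_{\omega\downarrow0}C_m(\omega)=\inf_{\omega>0}C_m(\omega).
\]
Descents are a one-sided version of the self-contracted curves of \cite{DLS10}. Bounded self-contracted curves in finite-dimensional normed spaces have finite length \cite{ST17}. We need the dependence on the dimension, and give a direct proof.

Positive scaling and addition of a common scalar preserve descents. A constant vector $c\one\ge y_0$ may be placed in front of a descent. A constant vector $c\one$ with $c\le\max y_n$ may be appended if $\max y_j$ is non-increasing. Conversely, $\max y_j$ is non-increasing in any descent ending at $0$. The two-point descent gives $C_m\ge1$, and repeating a coordinate gives $C_m\le C_{m+1}$. Let $\Bell(m)$ be the number of partitions of an $m$-element set.

\begin{theorem}\label{thm:Length}
For all $m\ge1$ and $\omega>0$ we have $C_m(\omega)\le2^{m-1}m!\,(1+m\omega)$. Moreover $C_1=1$, $C_2=2$, and for $m\ge2$,
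\[
1+2^{2-m}\Bell(m-2)\le C_m\le2^{m-1}m!.
\]
In particular, $\log C_m=m\log m+O(m\log\log m)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Interpolation.}
Take a descent from $\one$ to $0$ of length $\ell$ and width at most $\omega$. Put $\delta_j=d(y_{j-1},y_j)$ and $\tau_j=\delta_1+\dots+\delta_j$. Let $V_j$ consist of all finite minima of vectors $y_l+c$ with $l\ge j$ and $c\in\R$. The sets $V_j$ decrease and contain $0$, and their elements have oscillation at most $\omega$. Define
\[
p_j=\bigwedge_{l\ge j}\bigl(y_l+d(y_{j-1},y_l)\bigr)\in V_j .
\]
Then $p_j\ge y_{j-1}$, and $p_j\ge y_j$ by the descent property. Also $d(p_j,y_l)=d(y_{j-1},y_l)$ for $l\ge j$. Since $d(y,v\wedge v')=\max\{d(y,v),d(y,v')\}$, it follows that
\begin{equation}\label{eqn:Hull}
d(y_{j-1},v)=d(p_j,v)\ge d(y_j,v)\qquad(v\in V_j).
\end{equation}
Define $\gamma:(0,\ell]\to\R^m$ on the \emph{piece} $(\tau_{j-1},\tau_j]$ by
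\[
\gamma(t)=p_j\wedge(y_j+\tau_j-t)\in V_j,
\]
and let $g(t)=\max\gamma(t)$. On this piece $\gamma$ is non-increasing and lies between $y_j$ and $p_j$. We have three properties.
\begin{enumerate}
\item[(a)] For each $t$, the function $s\mapsto d(\gamma(s),\gamma(t))$ is non-increasing on $(0,t]$. The function $g$ is non-increasing with values in $[0,1]$. This follows from \eqref{eqn:Hull} with $v=\gamma(t)$ and with $v=0$.
\item[(b)] If $s<t$ lie in one piece, then $d(\gamma(s),\gamma(t))\ge t-s$. Indeed, a coordinate in which $p_j-y_j$ equals $\delta_j$ falls at unit speed.
\item[(c)] $d(\gamma(s),\gamma(t))\le g(s)-g(t)+\omega$, since $\osc\gamma(t)\le\omega$.
\end{enumerate}

\emph{Step 2: The upper bound.}
Let $E\subseteq(0,\ell]$. Say that $P:E\to[0,\infty)$ \emph{controls} a set $I$ of coordinates if $P$ and all $P-\gamma^{(i)}$, $i\in I$, are non-increasing on $E$. We show for $r=1,\dots,m$ that $(0,\ell]$ is a union of at most $m!/(m-r)!$ sets, each carrying a function
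\[
P\le2^{r-1}(g+r\omega)
\]
that controls $r$ coordinates.

For $r=1$, use $P=g$ on each of the sets $\{t:\gamma^{(i)}(t)=g(t)\}$. Now let $P$ control $I$ on $E$, where $|I|=r<m$. For $s\in E$ put
\begin{align*}
P_i(s)&=\gamma^{(i)}(s)+\sup_{t\in E,\ t\ge s}\bigl(P(t)-\gamma^{(i)}(t)\bigr),\\
Q(s)&=\max_{1\le i\le m}P_i(s)=\sup_{t\in E,\ t\ge s}\bigl(P(t)+d(\gamma(s),\gamma(t))\bigr).
\end{align*}
By (a), $Q$ is non-increasing on $E$. By (a) and (c), $Q\le2^{r-1}(g+r\omega)+\omega$. We have $P_i\ge P$ for all $i$, with equality for $i\in I$. Hence the $m-r$ sets $E_i=\{s\in E:Q(s)=P_i(s)\}$, $i\notin I$, cover $E$. On $E_i$, the function $Q-\gamma^{(i)}$ is a supremum over a shrinking set and is therefore non-increasing. So $P+Q$ controls $I\cup\{i\}$ on $E_i$, and $P+Q\le2^r(g+(r+1)\omega)$. This completes the induction.

When $r=m$, property (b) gives $P(s)-P(t)\ge t-s$ for points $s<t$ of $E$ in one piece. As $P$ is non-negative and non-increasing, the diameters of the intersections of $E$ with the pieces sum to at most $\sup P$. Thus $E$ has outer measure at most $2^{m-1}(1+m\omega)$. Summing over the sets gives $\ell\le2^{m-1}m!\,(1+m\omega)$. In particular $C_1=1$.

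\emph{Step 3: Two coordinates.}
Let $m=2$ and $\Delta_j=y_j^{(1)}-y_j^{(2)}$. Let $J_j$ be the smallest interval containing $\Delta_j,\dots,\Delta_n$. The coordinates of $p_j-y_{j-1}$ are
\[
\min_{l\ge j}[\Delta_l-\Delta_{j-1}]_+\qquad\text{and}\qquad\min_{l\ge j}[\Delta_{j-1}-\Delta_l]_+ ,
\]
and they sum to $|J_{j-1}|-|J_j|$. The coordinates of $p_j-y_j\ge0$ sum to at least $\delta_j$. Summing over $j$ gives $\ell\le2+|J_0|\le2+2\omega$. Hence $C_2\le2$.

\emph{Step 4: Long descents in a cube.}
Let $\Lambda_m$ be the supremum of the lengths of descents in $[0,1]^m$, with arbitrary endpoints. In dimension $0$ we use a single empty vector and set $\Lambda_0=0$. We claim that
\begin{equation}\label{eqn:Cube}
\Lambda_m\ge\binom{m-1}{r}(1+\Lambda_{m-1-r})\qquad(0\le r\le m-1).
\end{equation}
Let $(w_j)$ be a descent of length $L$ in $[0,1]^{m-1-r}$. List the $r$-subsets of $\{1,\dots,m-1\}$ as $X_1,\dots,X_M$, and fix an integer $n\ge2$. For $1\le a\le M$ and $1\le b\le n$, let $y_{a,b,j}$ have
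\begin{itemize}
\item the value $n+1+M-a$ in each coordinate of $X_a$,
\item the value $n-b$ in coordinate $m$,
\item the vector $w_j$ in the remaining coordinates.
\end{itemize}
Order these points lexicographically, and compare $y=y_{a,b,j}$ with a later point $y'=y_{a',b',j'}$.

If $a<a'$, the coordinates of $y-y'$ in the nonempty set $X_a\setminus X_{a'}$ lie in $[n+M-a,\,n+1+M-a]$. All other coordinates are at most $n+M-a$. So $d(y,y')$ lies in that interval and does not depend on $(b,j)$. If $a=a'$ and $b<b'$, then $d(y,y')=b'-b\in[1,n-1]$. If $(a,b)=(a',b')$, then $d(y,y')=d(w_j,w_{j'})\in[0,1]$.

These values are non-increasing as $y$ advances toward $y'$, so the points form a descent. It lies in $[0,n+M]^m$ and has length at least $M(nL+n-1)$. Rescaling and letting $n\to\infty$ proves \eqref{eqn:Cube}.

It follows that $\Bell(m)\le2^m(1+\Lambda_m)$. This holds for $m=0$, and by induction and \eqref{eqn:Cube},
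\[
\Bell(m)=\sum_{r=0}^{m-1}\binom{m-1}r\Bell(m-1-r)\le\sum_{r=0}^{m-1}2^{m-1-r}\Lambda_m\le2^m\Lambda_m.
\]

\emph{Step 5: Long descents of small width.}
Let $(w_j)$ be a descent of length $L$ in $[0,1]^{m-2}$. For integers $0\le a,b<n$ consider, in lexicographic order, the points
\[
y_{a,b,j}=(-b,\ 0,\ w_j+a-n)-an\in\R^m.
\]
If $(a,b)$ precedes $(a',b')$, then $d(y_{a,b,j},y_{a',b',j'})=(a'-a)n+[b'-b]_+\ge1$. If the pairs coincide, the value is $d(w_j,w_{j'})\le1$. So this is a descent, of width at most $n$.

Since $\max y_{a,b,j}=-an$, we may place $0$ in front and append $-n^2\one$. The length is then at least $n(nL+2n-1)$. Dividing by $n^2$ and adding $1$ shows that $C_m(1/n)\ge L+2-1/n$. Therefore
\[
C_m\ge2+\Lambda_{m-2}\ge1+2^{2-m}\Bell(m-2),
\]
and $C_2=2$. Finally, $\Bell(m)\ge r^{m-r}$ for $1\le r\le m$, as one sees by placing the first $r$ elements in different blocks. Taking $r=\lceil m/\log m\rceil$ gives the asymptotic formula.
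\end{proof}

\section{An Overshoot Theorem}\label{sec:Upper}
We bound the opinions from above by a moving barrier, built from least supersolutions as in Perron's method. The dissenters' coordinates of this barrier form a descent, and Theorem~\ref{thm:Length} forces it to fall. We use the fact that a nonempty closed subset of $\R^N$ that is bounded below and stable under $\wedge$ has a least element, namely the minimizer of the coordinate sum.

\begin{theorem}\label{thm:Upper}
Consider \eqref{eqn:Update} with an averaging rule on any number of agents and an admissible schedule. Suppose that $x_k^*\to x^*$ and that there are at most $m$ dissenters, where $m\ge1$. Then
\[
\limsup_{k\to\infty}d(x_k,x^*)\le\Bigl(1-\frac1{C_m}\Bigr)d(x^+,x^*).
\]
Moreover, at least one agent is not a dissenter. If there is exactly one such agent, then $\limsup_kd(x_k,x^*)\le0$.
\end{theorem}

\begin{proof}
By continuity $T(x^*)=x^*$. Replacing $T$ by the averaging rule $T(\cdot+x^*)-x^*$ and $x^+$ by $x^+-x^*$, we may assume $x^*=0$. Then $\min x^+\le0\le\max x^+$, so some agent is not a dissenter.

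Let $H$ be the set of dissenters. If $H$ is empty, then $x_k\le0$ for all $k$ and we are done. Otherwise we may assume $|H|=m$, since $C_m$ is non-decreasing, and we rescale so that $\max x^+=1$. Write $q_H$ for the restriction of a vector $q$ to $H$.

Fix $0<\delta<\min x^+_H$ and put $b=x^+-\delta$. Then $0<b^{(i)}<1$ on $H$, and $b^{(i)}<0$ elsewhere. Choose $k_0$ with $\norm{x_k^*}\le\delta$ for $k\ge k_0$. For these $k$,
\begin{equation}\label{eqn:Super}
x_k^*=T(x_k^*)+\eps_k\bigl(x^+-T(x_k^*)\bigr)\ge T(x_k^*)+\eps_kb.
\end{equation}
Also, if $\norm q\le2\delta$, then $\norm{T(q)}\le2\delta$, and \eqref{eqn:Update} gives
\begin{equation}\label{eqn:Compare}
x_k\le T(q)+\eps_kb+3\delta\eps_k+(1-\eps_k)\,d(x_{k-1},q).
\end{equation}

\emph{Step 1: The barrier.}
For $k\ge k_0$ let
\[
K_k=\{q\in\R^N:\ \osc q\le2\delta,\ \ q\ge T(q)+\eps_k(b\wedge0)\}.
\]
This set is closed, and stable under $\wedge$ and under addition of scalars. It contains $0$ and $x_k^*$. Because the pressure is non-decreasing, $K_{k+1}\subseteq K_k$. For $v\in\R^H$ let $\Pi_k(v)$ be the least $q\in K_k$ with $q_H\ge v$.

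Set $v_{k_0}=0$, and for $k>k_0$ define
\[
p_k=\Pi_k(v_{k-1}),\qquad
\zeta_k=x_k^*+d\bigl(v_{k-1},(x_k^*)_H\bigr),\qquad
v_k=\bigl(p_k\wedge(\zeta_k-\eps_k)\bigr)_H .
\]
For $k\ge k_0$ let $q_k=\Pi_k(v_k)$. As $v_k$ is the restriction of an element of $K_k$, we have $(q_k)_H=v_k$. Minimality gives $q_{k-1}\le p_k\le\zeta_k$. Hence $v_k+\eps_k\ge(p_k)_H\ge v_{k-1}$, and minimality also gives $q_k+\eps_k\ge p_k$. We claim that
\begin{equation}\label{eqn:Barrier}
q_k+\eps_k\ge T(p_k)+\eps_kb\ge T(q_{k-1})+\eps_kb.
\end{equation}
The second inequality is monotonicity. Outside $H$, the first follows from $q_k+\eps_k\ge p_k$ and $p_k\in K_k$. On $H$, the left side equals $(p_k+\eps_k)\wedge\zeta_k$. There $p_k+\eps_k\ge T(p_k)+\eps_kb$ because $p_k\in K_k$ and $b\le\one$. Also $\zeta_k\ge T(\zeta_k)+\eps_kb\ge T(p_k)+\eps_kb$ by \eqref{eqn:Super}. This proves \eqref{eqn:Barrier}.

\emph{Step 2: The barrier falls.}
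For $l\ge k>k_0$, the vector $q_l+d(v_{k-1},v_l)$ belongs to $K_k$ and dominates $v_{k-1}$ on $H$. It therefore dominates $p_k$, and so
\[
d(v_k,v_l)\le d(v_{k-1},v_l).
\]
The same argument with $0$ in place of $q_l$ shows that $\mu_k=\max v_k$ is non-increasing. Furthermore,
\[
d(v_{k-1},v_k)\ge d\bigl(v_{k-1},(\zeta_k)_H\bigr)+\eps_k=\eps_k.
\]
Thus for $k_0\le j\le k$ the sequence
\[
\mu_j\one,\ v_j,\ \dots,\ v_k,\ (\mu_k-2\sqrt\delta)\one
\]
is a descent of width at most $2\delta$ and length at least $\sum_{j<i\le k}\eps_i$. Normalized to run from $\one$ to $0$, it has width at most $\sqrt\delta$. With $C=C_m(\sqrt\delta)$ we obtain
\[
\sum_{j<i\le k}\eps_i\le C\bigl(\mu_j-\mu_k+2\sqrt\delta\bigr).
\]
Equivalently, every sum of consecutive terms $\beta_k=\mu_k-\mu_{k-1}+\eps_k/C$ is at most $2\sqrt\delta$.

\emph{Step 3: Comparison.}
We have $\norm{q_k-\mu_k}\le2\delta$. Let $r_k=d(x_k,q_k-\mu_k)$. By \eqref{eqn:Compare} with $q=q_{k-1}-\mu_{k-1}$, and by \eqref{eqn:Barrier},
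\[
r_k\le(1-\eps_k)r_{k-1}+\eps_k\Bigl(1-\frac1C+3\delta\Bigr)+\beta_k.
\]
Lemma~\ref{lem:Recursion} yields $\limsup_k\max x_k\le1-1/C_m(\sqrt\delta)+5\delta+2\sqrt\delta$. Letting $\delta\to0$ proves the main bound.

\emph{Step 4: A single agent $o$ outside $H$.}
Here we use a different barrier. For $k\ge k_0$ let $q_k$ be the least element of
\[
\bigl\{q:\ q^{(o)}=0,\ \ q\ge-2\delta\one,\ \ q_H\ge(T(q)+\eps_kb)_H\bigr\}.
\]
By \eqref{eqn:Super}, this set contains $\xi_k=x_k^*-x_k^{*(o)}$. So $q_k\le\xi_k$ and $\norm{q_k}\le2\delta$. Since $q_k$ and $\xi_k$ agree at $o$, monotonicity and \eqref{eqn:Super} show that $q_k\ge T(q_k)+\eps_kb$ holds at $o$ as well.

These sets increase with $k$ because $b_H>0$. Hence $q_k$ is non-increasing and $\sum_k\norm{q_k-q_{k-1}}\le4N\delta$. For $r_k=d(x_k,q_k)$, inequality \eqref{eqn:Compare} with $q=q_k$ gives
\[
r_k\le(1-\eps_k)r_{k-1}+3\delta\eps_k+\norm{q_k-q_{k-1}}.
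\]
By Lemma~\ref{lem:Recursion}, $\limsup_k\max x_k\le(4N+5)\delta$. Letting $\delta\to0$ completes the proof.
\end{proof}

In the next section we reverse this argument and turn descents into averaging rules.

\section{Attainment of the Bound}\label{sec:Lower}
\begin{theorem}\label{thm:Lower}
Let $m\ge1$, and let the schedule be admissible with $\rho_k/k\to\infty$. There is an averaging rule on $2m$ agents such that, for $x^+=(\one,0)\in\R^m\times\R^m$,
\[
x_k^*\to0,\qquad \osc x_k\to0,\qquad \limsup_{k\to\infty}\max x_k=1-\frac1{C_m}.
\]
The fixed points tend to $0$ even as the pressure tends to infinity through all real values.
\end{theorem}

\begin{proof}
\emph{Step 1: The rule.}
We will choose vectors $z_j\in\R^m$ with $\osc z_j\to0$ and positive numbers $\eta_j\downarrow0$. For $x=(x',x'')\in\R^m\times\R^m$ let $T(x)=(F(x),F(x))$, where
\[
F(x)=\inf_{j\ge1,\ \eps_{j+1}\le\lambda\le\eps_j}
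\Bigl(z_j+\eta_j\lambda+\max\{d(x',z_j)-\lambda,\ d(x'',z_j)\}\Bigr).
\]
This is a one-sided form of McShane's extension formula \cite{M34}. Each term is monotone in $x$, commutes with addition of scalars, and is at least $x''$. At $x=0$ the terms tend to $0$ as $j\to\infty$. So $T$ is an averaging rule.

Given $\lambda\in[\eps_{j+1},\eps_j]$, let $z=z_j-\min z_j+\eta_j$ and $q=(z+\lambda,z)$. Then $F(q)\le z+\eta_j\lambda\le(1+\lambda)z$, and therefore
\[
\lambda x^++(1-\lambda)T(q)\le q.
\]
Iterating this monotone contraction from $q$ shows that its fixed point lies between $0$ and $q$. As $\norm q\le\osc z_j+\eta_j+\eps_j$, the fixed points tend to $0$ as $\lambda\to0$.

Next, a fixed point of $T$ has the form $(y,y)$. At this point the terms with index $j$ are at least $y+\eta_j\eps_{j+1}$, and they tend to $(\max y)\one$ as $j\to\infty$. So $F(y,y)=y$ forces $y$ to be constant. We also have
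\[
\norm{x_{k+1}-x_k}\le(1-\eps_{k+1})\norm{x_k-x_{k-1}}+\eps_k-\eps_{k+1},
\]
so $x_{k+1}-x_k\to0$ by Lemma~\ref{lem:Recursion}. Every cluster point of $(x_k)$ is thus fixed by $T$, and $\osc x_k\to0$.

For $k\ge1$ the opinions have the form $x_k=(y_k+\eps_k,y_k)$ with $y_k\in[0,1]^m$. They satisfy $y_{k+1}=(1-\eps_{k+1})F_k(y_k)$, where
\[
F_k(y)=\inf_{j,\lambda}\bigl(z_j+d(y,z_j)+\pi_k(j,\lambda)\bigr),\qquad
\pi_k(j,\lambda)=\eta_j\lambda+[\eps_k-\lambda]_+ .
\]
In particular,
\begin{equation}\label{eqn:Test}
c'\le F_k(c)\quad\Longleftrightarrow\quad d(c',z_j)-d(c,z_j)\le\pi_k(j,\lambda)\ \text{ for all }j,\lambda.
\end{equation}

\emph{Step 2: The choice of $z_j$ and $\eta_j$.}
Call $\sum_{k\in J}\eps_k$ the \emph{mass} of a set $J$ of indices. If $\kappa$ is the last index with $\eps_\kappa\ge t$, then $\{k:t\le\eps_k\le Rt\}$ has mass at most $R\kappa\eps_\kappa$. For fixed $R$ this tends to $0$ with $t$, because $\rho_k/k\to\infty$.

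For $s=2,3,\dots$ we construct \emph{stage} $s$, a finite run of indices later than all previous stages. By the definition of $C_m$ and scaling, there are descents
\[
w_0=s\one,\ w_1,\ \dots,\ w_n=0
\]
of length $\ell\ge sC_m-1$ and arbitrarily small width. Choose one whose width is at most $1/s$, and at most $1/n'$ for the number of steps $n'$ of every descent chosen earlier. Put $\delta_a=d(w_{a-1},w_a)$.

Start the stage at an index $k_s$ so large that
\begin{equation}\label{eqn:Thin}
\{k:t\le\eps_k\le nst\}\ \text{ has mass at most }1/n\ \text{ for all }0<t\le\eps_{k_s}.
\end{equation}
In particular $\eps_k\le1/n$ for $k\ge k_s$. The stage consists of $n$ consecutive \emph{blocks}. Block $a$ is the shortest run of mass at least $\delta_a/(1-1/s)+5/n$, which exists because $\sum_k\eps_k=\infty$. The whole stage has mass at most $\ell/(1-1/s)+6$.

Set $z_j=w_a$ on block $a$, and $z_j=0$ outside all stages. Set $\eta_j=1/s$ on stage $s$ and on the gap before it. For $j$ after block $a$ we have
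\begin{equation}\label{eqn:Future}
d(w_a,z_j)\le d(w_{a-1},z_j)+1/n.
\end{equation}
Within the stage, this follows from the descent property. After the stage, it follows from $\max w_a\le\max w_{a-1}$ and $\osc z_j\le1/n$.

\emph{Step 3: A lower barrier.}
Let block $a$ be $\alpha\le k<\beta$. Call an index $k$ of the block \emph{interior} if $s\eps_\beta\le\eps_k\le\eps_\alpha/(ns)$. By \eqref{eqn:Thin}, the other indices of the block have mass at most $2/n$. For interior $k$,
\begin{equation}\label{eqn:Slack}
\pi_k(j,\lambda)\ge n\eps_k\quad(j<\alpha),\qquad
\pi_k(j,\lambda)\ge(1-1/s)\eps_k\quad(j\ge\beta).
\end{equation}
Let $h(t)$ start at $h(0)=-1$ and rise with slope $n$ until it reaches $-1/n$. Let it then rise with slope $1-1/s$ until it reaches $\delta_a$, and stay there. It arrives by time $\delta_a/(1-1/s)+3/n$, which is at most the interior mass of the block.

For $\alpha\le k\le\beta$, let $t_k$ be the mass of the interior indices of the block that precede $k$, and define
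\[
c_k=\bigl(w_{a-1}\vee(w_a+h(t_k))\bigr)+\delta_1+\dots+\delta_{a-1}.
\]
The width is at most $1$ and $\max w_a\le\max w_{a-1}$, so $w_a-1\le w_{a-1}\le w_a+\delta_a$. Hence the definitions agree where two blocks meet. Over the stage, $c_k$ runs from $s\one$ to $\ell\one$.

We check that $c_{k+1}\le F_k(c_k)$, using \eqref{eqn:Test}. If $k$ is not interior, then $c_{k+1}=c_k$ and $\pi_k\ge0$ suffices. If $k$ is interior, we must bound the increment of
\[
\max\{d(w_{a-1},z_j),\ d(w_a,z_j)+h(t)\}
\]
as $t$ goes from $t_k$ to $t_k+\eps_k$.
\begin{enumerate}
\item For $j<\alpha$, the increment is at most $n\eps_k$.
\item For $j$ in the block, $z_j=w_a$. The maximum is constantly $\delta_a$, so the increment is $0$.
\item For $j\ge\beta$, the maximum is constant while $h\le-1/n$, by \eqref{eqn:Future}. So the increment is at most $(1-1/s)\eps_k$.
\end{enumerate}
By \eqref{eqn:Slack}, the increment is at most $\pi_k(j,\lambda)$ in each case.

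\emph{Step 4: Comparison.}
Let $\theta>\limsup_k\max y_k$. For large $k$ we have $F_k(y_k)\le\theta\one$, and so $y_{k+1}\ge F_k(y_k)-\theta\eps_k$. Within every sufficiently late stage,
\[
d(c_{k+1},y_{k+1})\le d\bigl(F_k(c_k),F_k(y_k)\bigr)+\theta\eps_k\le d(c_k,y_k)+\theta\eps_k.
\]
The quantity $d(c_k,y_k)$ is at most $s$ at the start of the stage and at least $\ell-1$ at its end. Therefore
\[
\ell-1\le s+\theta\Bigl(\frac{\ell}{1-1/s}+6\Bigr).
\]
Divide by $\ell\ge sC_m-1$ and let $s\to\infty$ to obtain $\theta\ge1-1/C_m$. Thus $\limsup_k\max x_k\ge1-1/C_m$. The reverse inequality is Theorem~\ref{thm:Upper}.
\end{proof}

We can now state what replaces Claim~\ref{clm:Griffin} for a population of a given size. Let $G_N$ be the supremum of $\limsup_k\norm{x_k-x^*}$ over all averaging rules on $N$ agents, all $x^+\in[0,1]^N$ and all admissible schedules for which $x^*=\lim_kx_k^*$ exists.

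\begin{theorem}\label{thm:Agents}
We have $G_1=G_2=G_3=0$ and $G_4=\frac12$. For $N\ge4$,
\[
1-\frac1{C_{\lfloor N/2\rfloor}}\le G_N\le1-\frac1{C_{N-2}}.
\]
Consequently, $N^{-(1+o(1))N}\le1-G_N\le N^{-(1/2-o(1))N}$.
\end{theorem}
\begin{proof}
The reflection $x\mapsto\one-x$ turns averaging rules into averaging rules, so it suffices to bound $d(x_k,x^*)$. By Theorem~\ref{thm:Upper} there are at most $N-1$ dissenters, and there is no overshoot if their number is $0$, $1$ or $N-1$. This settles $N\le3$. In the remaining cases there are at most $N-2$ dissenters and $d(x^+,x^*)\le1$, which gives the upper bound.

The lower bound is Theorem~\ref{thm:Lower}. For odd $N$, add an agent who has the same preference and update as agent $1$ and influences nobody. The value of $G_4$ and the asymptotic bounds follow from Theorem~\ref{thm:Length}.
\end{proof}

We remark that the growth hypothesis in Theorem~\ref{thm:Lower} cannot simply be dropped. For the schedule $\rho_k=k$ used in \cite{G20}, Ziliotto's argument \cite{Z16} shows that there is no error. Indeed, for $x^+\in[0,1]^N$,
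\[
\norm{x_k-x_n^*}\le(1-\eps_k)\norm{x_{k-1}-x_n^*}+|\eps_k-\eps_n|.
\]
Let $e=\limsup_k\norm{x_k-x^*}$ and $\eta>0$. Iterating this inequality from $n=\lfloor k/(1+\eta)\rfloor$ to $k$ gives $e\le e/(1+\eta)+\eta^2$. Letting $\eta\to0$ shows that $e=0$.

\section{Conclusions}
We studied nonlinear averaging by equally stubborn agents under non-decreasing, unbounded pressure, assuming that the fixed points converge. In this setting the product condition of \cite{G20} guarantees convergence for up to three agents, and no more. What it guarantees in general is the overshoot bound \eqref{eqn:Main}. Under any superlinear admissible schedule, this bound cannot be improved. The extremal rules are Lipschitz and depend on the schedule; we make no claim that smooth rules attain the bound. The exact values of $C_m$ for $m\ge3$ remain open, as does the constant in the exponent of $1-G_N$.

\appendix
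\section{Computation of the Averages}\label{sec:Averages}
We prove \eqref{eqn:Average} for coordinate $i$. Write $n=k+2$, so that $\eps_k=1/(n\log n)$, and let $t_k=\log\eps_k$. Then
\[
t_{k-1}-t_k=(1+\log n)\eps_k+O(n^{-2}).
\]
Let $\Psi$ be a periodic antiderivative of the Lipschitz function $W_i-\bar w$, and put $a_k=\Psi(t_k)/(1+\log n)$. Taylor's formula gives
\[
\eps_k\bigl(W_i(t_k)-\bar w\bigr)=a_{k-1}-a_k+O\Bigl(\frac1{n\log^2n}\Bigr).
\]
Hence the bounded sequence $e_k=z_k^{(i)}-\bar w+a_k$ satisfies $e_k=(1-\eps_k)e_{k-1}+O(1/(n\log^2n))$. Since $(1-\eps_k)\log n=\log(n-1)+O(n^{-2})$, we obtain
\[
e_k\log n=e_{k-1}\log(n-1)+O\Bigl(\frac1{n\log n}\Bigr).
\]
Summing gives $e_k=O(\log\log n/\log n)$. As $a_k=O(1/\log n)$, this proves \eqref{eqn:Average}.

\end{document}
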